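# A Short Proof of a Logarithmic Bound for Batch Greedy Active Learning with a Partition Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BGAL-PMC algorithm of Zhu, Zhang, Liu and Metaxas requests labels in batches with at most one sample per cluster, greedily eliminating members of a finite hypothesis set $\mathcal H$. We give a short, self-contained proof that its expected number of batches is at most $2\,\mathrm{OPT}\ln(|\mathcal H|-1)+2$, where OPT is the optimal expected number. We assume that the hypotheses are distinct on the data and that one of them gives the true labels. The prior is arbitrary, and adaptive submodularity is not needed. The approximation factor is thus at most $2(\ln(|\mathcal H|-1)+1)$. The original theorem prints $-1$ in place of $+1$, and is false in that form. We show that the printed factor does hold when $\mathrm{OPT}\ge 6$ or $|\mathcal H|$ is sufficiently large.

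## 1 Introduction

Labels for histopathological images come from pathologists, whose time is scarce. Active learning saves some of that time by choosing which images to annotate. Since images of one patient tend to be redundant, Zhu *et al.* [12] group the data into clusters and allow one image per cluster in each batch. Their Theorem 1 compares the resulting greedy algorithm, BGAL-PMC, with the optimal batch strategy. Assuming adaptive submodularity, it states the factor $2(\ln(|\mathcal H|-1)-1)$.

There are two reasons to revisit this theorem. 1) The printed factor is below one for $|\mathcal H|\le5$, so it needs a correction. The natural one is $2(\ln(|\mathcal H|-1)+1)$, twice the usual greedy covering factor. 2) The proof is deferred to a supplement, which we have not seen, but the paper builds on the theory of adaptive submodular cover [3,7]. The main covering bound of that theory was later found to be incorrect [9,10].

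In this work, we prove the corrected theorem directly, for the objective of [12] and every prior on a set of distinct hypotheses. The main idea is to draw two independent copies of the true hypothesis, and to test each copy on the batches that the optimal strategy would request for the other. This gives one inequality about a single greedy batch, and an induction finishes the proof. No outside theorem is used. Section 3, which the main proof does not need, deals with the factor as printed.

**Related Work in Greedy Active Learning.** Chen and Krause [3] introduced the batch greedy rule and analyzed it through the covering theorem of Golovin and Krause [7]. That theorem claimed the factor $1+\ln Q$ for an integer objective with goal value $Q$. Nan and Saligrama [10] found an error in its proof, and Harris and Nagarajan [9] gave a counterexample with unequal query costs. Among the valid replacements, the bound of Esfandiari *et al.* [5] has the number of available queries inside the logarithm, and Al-Thani *et al.* [2] obtain $4(1+\ln Q)$. For the uniform prior, Adler and Heeringa [1] prove the factor $1+\ln|\mathcal H|$ for single binary queries, and Szyfelbein [11] gives a simple analysis of a different algorithm.

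The closest work is that of Zhuo and Nagarajan [13]. They prove the factor $8(1+\ln|\mathcal H|)$ for the same greedy criterion, with arbitrary priors and query costs, when the best query is found exactly. Like [2], they compare the two strategies' probabilities of being unfinished at rescaled times, and then integrate twice. We treat unit costs only, avoid that comparison, and obtain the leading constant 2 even though each batch is only approximately best.

Several of our ingredients are known. Lemma 1 is the exchange argument of Fisher *et al.* [6]. Testing the greedy choice against one path of the optimal tree appears in [13], where the path follows the largest parts and is not random. Induction over the greedy tree is used in [4,8], and our parameter $\theta$ was suggested by the gain threshold of [5].

## 2 Approach

### 2.1 Problem Definition

Let $\mathcal U$ be a finite set of samples. Let $\mathcal H$ be a fixed set of at least two hypotheses $\mathcal U\to\{1,-1\}$, no two of which agree on all of $\mathcal U$. The labels are given by an unknown $h\in\mathcal H$, drawn from a distribution $P$. Zero probabilities are allowed. For a set $\mathcal S$ of observed sample-label pairs, $\mathcal H(\mathcal S)$ is the set of hypotheses consistent with $\mathcal S$. The objective of [12] is

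$$f(\mathcal S)=|\mathcal H|-|\mathcal H(\mathcal S)|. \tag{1}$$

Learning ends when $f$ reaches $|\mathcal H|-1$, that is, when only $h$ remains.

The samples are partitioned into clusters. A batch is *feasible* if it has at most $k$ samples and at most one from each cluster. A strategy chooses each feasible batch after seeing the labels of the earlier ones, and its cost is the number of batches. We write OPT for the least expected cost. Requiring exactly $k$ samples, as in [12], can only increase OPT. A randomized strategy is a mixture of deterministic ones, so OPT is attained by a deterministic strategy.

### 2.2 Greedy Selection under the Partition Matroid Constraint

A set of samples *separates* two hypotheses if they disagree on one of its members. Given $\mathcal S$, the expected gain in $f$ from labeling $B\subseteq\mathcal U$ is

$$F(B)=\mathbb E\big[\,|\{v\in\mathcal H(\mathcal S): B\text{ separates }v\text{ from }h\}|\ \big|\ \mathcal S\,\big].$$

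As an average of coverage functions, $F$ is monotone and submodular.

> **Algorithm 1.** One batch of BGAL-PMC [12]
>
> Start with $G=\emptyset$. Call a sample *eligible* if it is unlabeled and its cluster does not meet $G$.
>
> **While** $|G|<k$ and some sample is eligible, add an eligible $x$ that maximizes $F(G\cup\{x\})$, breaking ties by any fixed rule.
>
> Request the labels of $G$ and add them to $\mathcal S$.

**Theorem 1.** *In the setting of Section 2.1, for every $P$, the expected cost of BGAL-PMC is at most*

$$2\,\mathrm{OPT}\ln(|\mathcal H|-1)+2\ \le\ 2\big(\ln(|\mathcal H|-1)+1\big)\,\mathrm{OPT}.$$

In particular, the bound holds whenever $(f,P)$ is adaptive submodular.

### 2.3 Proof of the Bound

Fix a deterministic optimal strategy. Let $B_1(h),\dots,B_{C(h)}(h)$ be the batches it requests, starting with no labels, when the truth is $h$. Consider a state $\mathcal S$ that BGAL-PMC reaches with positive probability. All expectations below are conditional on $\mathcal S$. Put

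$$V=\mathcal H(\mathcal S),\qquad r=|V|-1,\qquad c=\mathbb E\,C(h)\ge1 .$$

If $r\ge1$, let $G$ be the next greedy batch and $g=F(G)$. Let $r'$ and $c'$ be the values of $r$ and $c$ after $G$ is labeled, and let $z=1-r'/r$ be the fraction of wrong hypotheses that $G$ eliminates. Then

$$\mathbb E\,r'=r-g,\qquad \mathbb E\,z=g/r,\qquad \mathbb E\,c'=c. \tag{2}$$

**Lemma 1.** *If $r\ge1$, then $g\ge1$, and $F(G\cup B)-F(G)\le g$ for every feasible $B$.*

*Proof.* Let $G_i$ consist of the first $i$ samples chosen. Some unlabeled sample separates two members of $V$, and either label eliminates one of them. Hence $g\ge F(G_1)\ge1$.

Remove from $B$ the labeled samples, which separate nothing in $V$. Assign to each $x\in B$ its own step $i(x)$ at which $x$ was eligible. If some step used the cluster of $x$, take that step. Any other $x$ stayed eligible to the end, so $|G|=k\ge|B|$ and an unassigned step is available for it. By submodularity and the greedy rule,

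$$F(G\cup B)-F(G)\le\sum_{x\in B}\big[F(G_{i(x)-1}\cup\{x\})-F(G_{i(x)-1})\big]\le\sum_{x\in B}\big[F(G_{i(x)})-F(G_{i(x)-1})\big]\le g.\qquad\square$$

**Lemma 2.** *If $r\ge1$, then $1\le 2c\,\mathbb E\,z+\mathbb E\,z^2$.*

*Proof.* The labels on $G$ divide $V$ into nonempty cells $V_a$. Put $p_a=P(h\in V_a\mid\mathcal S)$ and $s_a=(|V_a|-1)/r$, so that $\sum_a s_a\le1$.

Draw $\tilde h$ from $P(\cdot\mid\mathcal S)$ independently of $h$. Each of the $r$ hypotheses $v\in V\setminus\{h\}$ satisfies at least one of the following:

- (a) $G$ separates $v$ from $h$.
- (b) $G$ does not separate $v$ from $h$, but separates $\tilde h$ from $h$.
- (c) $G$ does not separate $v$ from $\tilde h$, but some $B_i(h)$ with $i<C(h)$ does.
- (d) $G$ does not separate $v$ from $h$, but some $B_i(\tilde h)$ does.

Indeed, suppose that (a), (b) and (c) fail. Then $v,h,\tilde h$ agree on $G$. Let $j$ be the first index for which $B_j(h)$ separates $v$ from $h$. On $B_1(h),\dots,B_{j-1}(h)$, both $h$ and $\tilde h$ agree with $v$, so the optimal strategy sees the same labels for both. Thus $B_j(\tilde h)=B_j(h)$, and (d) holds.

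The expected number of $v$ satisfying (a) is $g$, and for (b) it is $r\sum_a s_ap_a(1-p_a)$. For (c), condition on $h$. The batches are then fixed and $\tilde h$ keeps its distribution, so each batch contributes at most $g$ by Lemma 1. This gives at most $(c-1)g$ in total. Conditioning on $\tilde h$ likewise gives at most $cg$ for (d). Adding and dividing by $r$,

$$1\le 2c\,\mathbb E\,z+\sum_a s_a\,p_a(1-p_a).$$

Finally, $z=1-s_a$ when $h\in V_a$, and $z=1-s_b\ge s_a$ when $h$ lies in another cell $V_b$. So for every $a$,

$$\mathbb E\,z^2\ge p_a(1-s_a)^2+(1-p_a)s_a^2=p_a(1-p_a)+(p_a-s_a)^2\ge p_a(1-p_a).$$

Since $\sum_a s_a\le1$, the lemma follows. $\square$

*Proof of Theorem 1.* Let $A(\mathcal S)$ be the expected number of further greedy batches. Put $\ell(0)=0$ and $\ell(r)=1+2\ln r$ for $r\ge1$. We prove by induction on $r$ that

$$A(\mathcal S)\le \frac r\theta+2(c-1)\ln\theta+\ell(r)\qquad\text{for all }\theta\ge1. \tag{3}$$

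At $\mathcal S=\emptyset$ we have $c=\mathrm{OPT}$, and the choice $\theta=r=|\mathcal H|-1$ gives the theorem.

Since $g\ge1$, each greedy batch splits $V$, so $r'<r$ always. For $r\le2$ this gives $A(\mathcal S)\le r\le\ell(r)$, which implies (3). For $r\ge3$ we have

$$2z+z^2\le\ell(r)-\ell(r'),$$

because the right side is $-2\ln(1-z)$ if $r'\ge1$, and exceeds 3 if $r'=0$. Lemma 2 therefore yields $1\le 2(c-1)g/r+\ell(r)-\mathbb E\,\ell(r')$. Hence

$$1\le \frac g\theta+\ell(r)-\mathbb E\,\ell(r') \tag{4}$$

whenever $2(c-1)\theta\le r$. Inequality (4) also holds for $\theta=1$, since $g\ge1$ and $\ell$ is increasing. For all these $\theta\ge1$, the induction hypothesis, (2) and (4) give

$$A(\mathcal S)\le1+\frac{r-g}\theta+2(c-1)\ln\theta+\mathbb E\,\ell(r')\le\frac r\theta+2(c-1)\ln\theta+\ell(r).$$

The remaining $\theta$ follow, because the right side of (3) increases with $\theta$ once $2(c-1)\theta\ge r$. $\square$

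## 3 Comparison with the Printed Statement

**The Constant:** The sign change cannot be avoided in general, but it is needed for only finitely many values of $|\mathcal H|$.

**Proposition 1.** *In the setting of Section 2.1, the factor $2(\ln(|\mathcal H|-1)-1)$ is valid if $\mathrm{OPT}\ge6$ or $\ln(|\mathcal H|-1)\ge10^4$. It fails on every instance with $|\mathcal H|\le5$. With suitable tie-breaking, it also fails on an adaptive submodular instance with $|\mathcal H|=129$.*

*Proof.* Write $A=A(\emptyset)$, $R=|\mathcal H|-1$ and $c_0=\mathrm{OPT}$, so that $c_0\le A\le R$.

Suppose $c_0\ge6$. If $R\le9$, then $A\le9<12(\ln6-1)\le2c_0(\ln R-1)$. Otherwise, (3) with $\theta=R/10$ and $\ln10>2.3$ gives

$$A\le2c_0\ln R+11-4.6(c_0-1)\le2c_0(\ln R-1).$$

Suppose $c_0<6$ and $\ln R\ge10^4$. Let $\varepsilon=1/24$. For $0\le z<1$,

$$2z+z^2+2(1-\varepsilon^2)\ln(1-z)=\int_0^z\frac{2(\varepsilon^2-t^2)}{1-t}\,dt\le\frac{4\varepsilon^3}{3(1-\varepsilon)}\le2\varepsilon^3 .$$

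Redefine $\ell(r)=3+2(1-\varepsilon^2)\ln r$ for $r\ge1$, keeping $\ell(0)=0$. Then $2z+z^2-2\varepsilon^3\le\ell(r)-\ell(r')$ for all $r\ge1$, so (4) holds with $1-2\varepsilon^3$ on the left. The same induction, starting from $r=0$, proves (3) with $(1-2\varepsilon^3)A(\mathcal S)$ on the left. Taking $\theta=R$ and using $4c_0\varepsilon\le1$,

$$(1-2\varepsilon^3)(A-2c_0\ln R)\le4-(2\varepsilon^2-4c_0\varepsilon^3)\ln R\le4-\varepsilon^2\ln R<-12 .$$

Thus $A-2c_0\ln R<-12<-2c_0$, as required.

For $|\mathcal H|\le5$ the factor is below one. For the last claim, take $k=128$, hypotheses $h_0,\dots,h_{128}$, and samples $x_{ij}$ for $1\le i\le j\le128$. The sample $x_{ij}$ lies in cluster $i$, and only $h_j$ labels it $-1$. Let $P$ be concentrated on $h_0$, so that adaptive submodularity reduces to submodularity of $f$. The single batch $\{x_{ii}\}$ identifies $h_0$, so $\mathrm{OPT}=1$.

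When the surviving wrong hypotheses are $h_1,\dots,h_{2m}$, the greedy rule may first pick $x_{i,m+i}$ for $i=1,\dots,m$. The unused clusters then offer no further gain, and $h_1,\dots,h_m$ survive. Seven such halvings and one last batch cost $8>2(\ln128-1)$. $\square$

The threshold $10^4$ is crude, and we have not determined the exact set of exceptional sizes.

**The Objective:** The theorem in [12] speaks of a monotonic submodular $f$. We have taken $f$ to be (1), which is the function that the algorithm evaluates and the only link between $f$ and $|\mathcal H|$. The following example, which uses more than two labels, shows that the abstract properties alone give no logarithmic bound for batches, even for an integer objective with goal value $Q$.

Let $w$ be a uniformly random string of length $Q$ over $2Q^2$ symbols. Each of $k=Q$ clusters contains a copy of every such string $u$. The label of $u$ is the shortest prefix of $w$ that is not a prefix of $u$, or $w$ itself if $u=w$. One extra sample has label $w$. Let $f(\mathcal S)$ be the largest number of labeled strings that can be given distinct slots in $\{1,\dots,Q\}$, where a label of length $L$ permits the slots $1,\dots,L$. The extra sample gets no slot. This is a transversal matroid rank function, so it is monotone and submodular.

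Any observations reveal exactly a prefix of $w$. The label of a new string is either determined by that prefix, or is certain to be longer than all earlier labels and so to gain 1. Every gain is therefore known in advance, and submodularity implies adaptive submodularity.

Two batches reach $f=Q$: the extra sample, and then the $Q$ copies of $w$. Now run the greedy rule, breaking ties against the extra sample. Each of its first $Q$ batches extends the known prefix by more than one symbol with probability at most $1/(2Q)$, and $f$ never exceeds the length of that prefix. So it needs at least $Q$ batches with probability at least $1/2$, and its ratio is at least $Q/4$.

## 4 Conclusion

We proved that BGAL-PMC identifies the true member of a finite set of distinct hypotheses in at most $2\,\mathrm{OPT}\ln(|\mathcal H|-1)+2$ batches in expectation, under any prior. This gives the guarantee of Zhu *et al.* with its sign corrected, and a small variation recovers the printed factor for all sufficiently large $|\mathcal H|$. The proof consists of an exchange argument, a count with two independent hypotheses, and an induction. The constraint enters only through Lemma 1, so the bound applies to any batch selection rule that satisfies that lemma.
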